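# FEDERATED MULTI-ARMED BANDIT VIA NOISE-CANCELLING EXPLORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a federated multi-armed bandit (FMAB) problem, $N$ heterogeneous agents search among $M$ arms for the one with the best average reward. Their noise is usually assumed independent, although agents that act at the same time face common shocks. This paper studies additive noise that does not depend on the arms pulled but is arbitrarily correlated across agents. For Gaussian noise with any positive definite covariance $\Sigma$ and a large enough horizon $T$, the minimax regret is within universal constants of $\sqrt{MT\,v(\Sigma)}$. Here $v(\Sigma)$ is the largest total variance of a component of the noise that is independent across agents. Thus the common part of the noise can be cancelled by assigning different arms to different agents. Agents that always pull the same arm must instead incur regret of order $\sqrt{MT\,\mathbf 1^\top\Sigma\mathbf 1}$. The upper bound is attained by an algorithm, FedNCE, that does not know $\Sigma$ and whose guarantee holds even for individual noise sequences. For Gaussian noise, a second policy is shown to attain the exact optimal coefficient of $\log T$.

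**Index Terms—** Federated learning, multi-armed bandit, correlated noise, minimax regret

## 1. INTRODUCTION

A multi-armed bandit (MAB) models a learner that must try uncertain actions in order to find a good one [2]. In the federated version, the value of an arm is the average of its local means over many agents, so no agent can evaluate an arm alone [3, 4]. The simplest protocol is *lockstep* exploration: all agents pull the same arm, and a server averages their rewards.

Yan *et al.* [1] proposed letting the agents make different choices, and argued that this diversity is beneficial. This raises the question of how much diversity can gain. With independent Gaussian noise of equal variance, it gains nothing in the order of the minimax regret or in the coefficient of $\log T$ (Section 4.2). Independence, however, is a strong assumption. Nearby radios see the same interference, and stores see the same swings in demand. Averaging does not remove such noise.

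We show that diversity does remove it, and we determine by how much. If some agents test an arm while others hold a reference arm, the server can combine their rewards with signed weights that cancel the shared noise. Heterogeneity makes this difficult, because the combination must still give equal weight to every agent's unknown local mean. We show that the two requirements are compatible for every correlation structure, even an unknown one.

### 1.1. Related Works

**FMAB.** Shi and Shen [3] and Zhu *et al.* [4] obtained logarithmic regret with heterogeneous agents. Yan *et al.* [1] obtained it for uncoordinated exploration, subject to a conjecture on the pull counts. Réda *et al.* [5] and Shidani and Vakili [6] determined the instance-dependent regret up to constants in a weighted model. The confidence bounds behind the collaborative gains in this literature rely on independence across agents. Adversarial formulations [7, 8] allow any dependence, but their worst-case regret per agent is at least of order $\sqrt T$, however many agents there are.

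**Bandits with shared noise.** Krishnamurthy *et al.* [9] allow an arbitrary bounded shift common to all arms of a single agent. Verma and Hanawal [10] reduce variance with given control variates. Closest in motivation is the work of Farias *et al.* [11], in which untreated units form a synthetic control for one experimental unit under a low-rank model. In FMAB, every agent must be experimented on, and we assume no low-rank structure.

**Experimental design.** Balanced assignments are known to remove variation explained by covariates [12, 13]. In particular, Bhat *et al.* [12] round a semidefinite program. Our design uses the Gaussian rounding idea [14], and the quantity $v(\Sigma)$ comes from minimum trace factor analysis [15]. We also use Elfving's design duality [16], log-determinant regularization [17], the Tsallis and log-barrier regularizer [18], change-of-measure lower bounds [2, 19], and verification of a candidate arm [20].

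### 1.2. Our Contribution

All results concern additive noise that does not depend on the arms pulled, and a known horizon.

**C1)** We propose federated noise-cancelling exploration (FedNCE). For means in $[0,1]$ and any fixed noise sequence of energy at most $NT^2$, its regret is $\mathcal O(\sqrt{M\,v(Q+I)})$ plus a term polylogarithmic in $T$. Here $Q$ is the sum of the outer products of the noise vectors.

**C2)** For Gaussian noise, we prove a lower bound that matches C1 for each positive definite $\Sigma$ and large $T$. Diversity then improves on lockstep exploration by a factor of order $\sqrt{\mathbf 1^\top\Sigma\mathbf 1/v(\Sigma)}$.

**C3)** For Gaussian noise with unknown $\Sigma$ and a unique best arm, we find the exact optimal coefficient of $\log T$. For given variances, any nonzero correlation makes it strictly smaller than under independence.

## 2. PRELIMINARIES

There are $N\ge2$ agents, $M\ge2$ arms, and a horizon $T\ge2$. At round $t$, agent $i\in[N]$ pulls arm $A_i(t)\in[M]$ and observes

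$$X_i(t)=\mu_{i,A_i(t)}+\varepsilon_i(t).\tag{1}$$

The global mean of arm $m$ is $\mu_m\triangleq\frac1N\sum_i\mu_{i,m}$. We label a best arm as arm 1 and put $\Delta_m\triangleq\mu_1-\mu_m$. As in [1], the regret is

$$R(T)\triangleq\mathbb E\sum_{t=1}^T\sum_{i=1}^N\Delta_{A_i(t)}.$$

A policy is *lockstep* if $A_1(t)=\dots=A_N(t)$ in every round. We consider two models for the vectors $\varepsilon(t)\in\mathbb R^N$.

- **Fixed noise:** they are arbitrary, unknown, and chosen before the run.
- **Gaussian noise:** they are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, normalized so that $\Sigma_{ii}\le1$.

For a vector $x$, let $x_S$ be $x$ with its coordinates outside $S$ set to zero, and let $\|x\|_\Sigma^2\triangleq x^\top\Sigma x$. For any $\Sigma\succ0$, define the *idiosyncratic variance*

$$\begin{aligned}v(\Sigma)&\triangleq\max\{\operatorname{tr}D:\ D\text{ diagonal},\ 0\preceq D\preceq\Sigma\}\\&=\min\{\operatorname{tr}(\Sigma Y):\ Y\succeq0,\ Y_{ii}\ge1\text{ for all }i\}.\end{aligned}\tag{2}$$

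The equality is semidefinite duality, since both programs are strictly feasible. The function $v$ is monotone, concave, and positively homogeneous, and $v(\Sigma)\le\min\{\operatorname{tr}\Sigma,\mathbf 1^\top\Sigma\mathbf 1\}$. Also define

$$\gamma(\Sigma)\triangleq\max\Big\{\tfrac1N\mathbf 1^\top x:\ \|x_S\|^2_{\Sigma^{-1}}\le|S|\text{ for all }S\subseteq[N]\Big\}.\tag{3}$$

We use the standard follow-the-regularized-leader inequality. Let $\psi$ be convex and differentiable, with Bregman divergence $D_\psi$. Let $x_b$ minimize $\psi+\sum_{b'<b}\langle z_{b'},\cdot\rangle$ over a convex set. Then, for every $u$ in that set,

$$\sum_b\inf_x\{\langle z_b,x\rangle+D_\psi(x,x_b)\}\le\sum_b\langle z_b,u\rangle+\psi(u)-\psi(x_1).\tag{4}$$

Indeed, by first-order optimality, step $b$ increases the minimum of the objective by at least the $b$th term on the left.

## 3. FEDNCE ALGORITHM

Section 3.1 gives the steps of FedNCE, and Section 3.2 explains their design.

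### 3.1. FedNCE Algorithm

Set

$$\ell=\lceil\log(4NT)\rceil,\quad K=110\ell,\quad J=3\ell,\quad L=2JK,\quad H=200(M+N)\ell^2,$$

and let $\mathcal Y\triangleq\{Y\succ0:\ 1\le Y_{ii}\le3NT^2\text{ for all }i\}$. Time is divided into *blocks* of $L$ consecutive pairs of rounds, and blocks are grouped into epochs. Rounds after the last complete block are played arbitrarily.

A *probe* is a pair $(S,h)$ with $S\subseteq[N]$ and $h\in\mathbb R^N$. From a matrix $Y\in\mathcal Y$, we generate $L$ probes as follows.

1. Draw $g_1,\dots,g_K$ independently from $\mathcal N(0,Y)$, and put $\alpha_i=\frac1K\sum_k\max\{g_{k,i},0\}$. Redraw the whole collection until $\frac14\sqrt{Y_{ii}}\le\alpha_i\le\sqrt{Y_{ii}}$ for all $i$.
2. For $j\in[J]$, let $c_j=1/J$ and $c_{J+j}=2^{-j}/J$. Agent $i$ selects $\mathcal J_i\subseteq[2J]$ such that
$$\frac1{4\alpha_i}-2^{-J}\le\sum_{j\in\mathcal J_i}c_j\le\frac1{4\alpha_i}.\tag{5}$$
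Since $4\alpha_i\ge1$, the integer part and the first $J$ fractional binary digits of $J/(4\alpha_i)$ give such a set.
3. For $k\in[K]$ and $j\in[2J]$, form the probe
$$S_{kj}=\{i:\ g_{k,i}>0,\ j\in\mathcal J_i\},\qquad h_{kj}=\frac{4c_j}{K}\,g_k.$$

**Phase 1. Initialization.** Each epoch has a scale $\tau$, equal to $32$ in the first epoch. The server sets

$$V=H\tau^2,\qquad\beta=(NL\tau)^2/128,\qquad G=0\in\mathbb R^M,\qquad W=0\in\mathbb R^{N\times N}.$$

**Phase 2. Local exploration.** Before each block, the server computes

$$Y=\arg\min_{Y'\in\mathcal Y}\ \operatorname{tr}(WY')-\beta\log\det Y',\tag{6}$$

$$p=\arg\max_{p'}\ \langle p',G\rangle+\sum_m\Big(2\sqrt{Vp'_m}+2\tau\log p'_m\Big),\tag{7}$$

where $p'$ ranges over probability vectors on $[M]$. It draws an *anchor* $a$ and a *challenger* $m$ independently from $p$. A fair coin then determines the type of the block.

- In a *calibration block*, all agents pull $a$ throughout.
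- In a *test block*, fresh probes are generated from $Y$ and assigned to the $L$ pairs by a uniformly random permutation. In each pair, an independent fair coin selects the test round. If the pair's probe is $(S,h)$, the agents in $S$ pull $m$ in that round and the others pull $a$. In the remaining control round, all agents pull $a$.

**Phase 3. Communication.** Let $\delta_r$ be the difference between the two noise vectors in pair $r$, and put $B=\sum_{r=1}^L\delta_r\delta_r^\top$. In a calibration block, the $\delta_r$ are observed as reward differences, and the server adds $B$ to $W$. After a test block, it computes

$$Z=\frac1N\sum_{\text{pairs}}h^\top\big(X^{\rm test}-X^{\rm control}\big),\tag{8}$$

clips $Z$ to $[-\tau,\tau]$ to obtain $\bar Z$, and adds $\bar Z/p_m$ to $G_m$. The epoch ends when its sum of $\bar Z^2$ exceeds $V$.

**Algorithm 1: FedNCE**

```
for tau = 32, 64, 128, ... (until the horizon) do
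    Set V and beta; reset G and W
    repeat
        Compute Y by (6) and p by (7); draw a and m from p
        if a fair coin shows heads then
            Run a calibration block; W <- W + B
        else
            Run a test block; compute Z by (8) and clip it
            G[m] <- G[m] + (clipped Z) / p[m]
        end
    until the epoch's sum of (clipped Z)^2 exceeds V
end
```

### 3.2. Why the Agents Pull Different Arms

The noise in (8) depends on the weights $h$ but not on the sets $S$. The server can therefore choose the weights solely to cancel noise, which is the purpose of (6). Each agent then restores its own share of the signal by joining only some of the probes that give it positive weight. To do so, it needs only its own coordinates of $g_1,\dots,g_K$.

This works as long as no agent's weights are too small, which is the constraint $Y_{ii}\ge1$. By (2), the least noise compatible with that constraint is $v(\Sigma)$.

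## 4. THEORETICAL GUARANTEE

Section 4.1 establishes the accuracy of one test block. Section 4.2 states the regret bounds, and Sections 4.3–4.5 prove them.

### 4.1. Accuracy of a Test Block

**Lemma 1** *Fix the noise sequence and $Y\in\mathcal Y$. The output of a test block is*

$$Z=\frac1N\sum_iw_i(\mu_{i,m}-\mu_{i,a})+\xi,\tag{9}$$

*where $w$ and $\xi$ do not depend on $(a,m)$, each $w_i$ lies in $[1-1/T,1]$, and*

$$\mathbb E\,\xi^2\le\frac{128\operatorname{tr}(YB)}{(NL)^2}.$$

*Proof.* Substituting (1) into (8) gives (9) with

$$w_i=\sum_{k,j}h_{kj,i}\,\mathbb 1\{i\in S_{kj}\}=4\alpha_i\sum_{j\in\mathcal J_i}c_j.$$

We have $4\alpha_i2^{-J}\le4\sqrt{3N}\,Te^{-2\ell}\le1/T$, so (5) gives the bounds on $w_i$.

Before conditioning on acceptance, $\alpha_i/\sqrt{Y_{ii}}$ is a $K^{-1/2}$-Lipschitz function of $K$ independent standard Gaussians, with mean $1/\sqrt{2\pi}$. By Gaussian concentration, it deviates from this mean by more than $0.14$ with probability at most $2e^{-0.0098K}\le1/(2N)$. A draw is therefore accepted with probability at least $1/2$, so the accepted vectors satisfy $\mathbb E\,g_kg_k^\top\preceq2Y$. Since $\sum_jc_j^2\le2/J$,

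$$\mathbb E\sum_{k,j}h_{kj}h_{kj}^\top\preceq\frac{16}{K^2}\cdot\frac2J\cdot2KY=\frac{128}{L}\,Y.$$

Finally, $\xi=\frac1N\sum_r\pm h_{\pi(r)}^\top\delta_r$, with independent fair signs and a uniform permutation $\pi$. The signs remove the cross terms in $\mathbb E\,\xi^2$, and each probe meets each pair with probability $1/L$. ∎

### 4.2. Regret Bounds

Throughout, $C$ denotes a universal constant.

**Theorem 1** *Suppose that all $\mu_{i,m}\in[0,1]$. Fix any noise sequence for which $Q\triangleq\sum_t\varepsilon(t)\varepsilon(t)^\top$ satisfies $\operatorname{tr}Q\le NT^2$. Then FedNCE has*

$$R(T)\le C\sqrt{M\,v(Q+I)}+CN(M+N)\log^5(NT).\tag{10}$$

*If instead the noise is any random process independent of the algorithm's randomization, with $\mathbb EQ\preceq T\Sigma$ and $\Sigma_{ii}\le1$, then (10) holds with $v(T\Sigma+I)$ in place of $v(Q+I)$.*

The second statement requires neither Gaussianity nor independence over time. Since $v(T\Sigma+I)\le2NT$, the leading term never exceeds the order $\sqrt{MNT}$ of independent unit-variance noise.

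The lower bounds below hold even for policies that know $\Sigma$ and share all observations after every round.

**Theorem 2** *Under Gaussian noise with $T\ge M$, every policy has an instance with means in $[0,1]$ on which*

$$R(T)\ge\tfrac18\sqrt{MT\,v(\Sigma)}.$$

*For lockstep policies, the same holds with $\mathbf 1^\top\Sigma\mathbf 1$ in place of $v(\Sigma)$.*

If $T\ge1/\lambda_{\min}(\Sigma)$, then $v(T\Sigma+I)\le2Tv(\Sigma)$. Hence, for every $\Sigma$ and all $T$ large enough in terms of $(\Sigma,M,N)$, the minimax regret under Gaussian noise is

$$\Theta\big(\sqrt{MT\,v(\Sigma)}\big),$$

with universal constants. Up to these constants, FedNCE does as well as if an oracle had removed the common noise of covariance $\Sigma-D$, where $D$ attains (2).

For the next result, the means are arbitrary real numbers. A family of policies, one for each horizon, is *consistent* if $R(T)=o(T^\eta)$ for every $\eta>0$ and every mean matrix with a unique best arm.

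**Theorem 3** *Under Gaussian noise with a unique best arm, every consistent family satisfies*

$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\sum_{m\ne1}\frac{2\gamma(\Sigma)^2}{\Delta_m}.\tag{11}$$

*One family, which does not know $\Sigma$, attains the right-hand side as a limit on all such instances. For consistent lockstep families, (11) holds with $\mathbf 1^\top\Sigma\mathbf 1/N$ in place of $\gamma(\Sigma)^2$.*

A lockstep policy that knows $\Sigma$ can run a single-agent algorithm on the averaged reward. By [2, Chs. 8–9], this attains the lockstep coefficient of Theorem 3 and, for large $T$, the lockstep order of Theorem 2. When $\Sigma=I$, these coincide with the unrestricted values.

The coefficient $\gamma$ is also governed by the independent part of the noise, up to a factor depending logarithmically on $N$.

**Proposition 1** *Let $\gamma_0$ be the maximum of $\frac1N\sum_i\sqrt{D_{ii}}$ over diagonal $D$ with $0\preceq D\preceq\Sigma$. Then*

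$$\gamma_0\le\gamma(\Sigma)\le\sqrt{2(1+\log N)}\,\gamma_0,\qquad\gamma(\Sigma)\le\frac1N\sum_i\frac1{\sqrt{(\Sigma^{-1})_{ii}}}\le\frac1N\sum_i\sqrt{\Sigma_{ii}}.$$

*Moreover, $\gamma(\Sigma)=\frac1N\sum_i\sqrt{\Sigma_{ii}}$ if and only if $\Sigma$ is diagonal.*

### 4.3. Proof of Theorem 1

Fix the noise sequence and put $V_*\triangleq v(Q+I)/(NL)^2$. Steps 1–3 concern one epoch, conditionally on the history before it. The index $b$ runs over that epoch's complete blocks.

**Step 1: the weights learn to cancel the noise.** Let $Y_*$ attain the minimum in (2) for $Q+I$. Then

$$N\le\operatorname{tr}Y_*\le v(Q+I)\le2NT^2.$$

Hence $Y'=Y_*+T^{-2}I$ belongs to $\mathcal Y$, and

$$\operatorname{tr}(QY')\le\operatorname{tr}(QY_*)+N\le v(Q+I).$$

Hadamard's inequality gives $\log\det Y-\log\det Y'\le N\log(3NT^4)\le4N\ell$ for all $Y\in\mathcal Y$. Also, $\sum_bB_b\preceq2Q$.

For $\psi=-\beta\log\det$, direct minimization gives

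$$\inf_{\tilde Y\succ0}\{\operatorname{tr}(B\tilde Y)+D_\psi(\tilde Y,Y)\}=\beta\log\det\Big(I+\frac{Y^{1/2}BY^{1/2}}\beta\Big)\ge\beta\log\Big(1+\frac{\operatorname{tr}(YB)}\beta\Big).$$

Write $\rho_b=\operatorname{tr}(Y_bB_b)/\beta$. Applying (4) to the calibration blocks, and using $\min\{\rho,1\}\le2\log(1+\rho)$, we obtain

$$\sum_{b\ \rm calibration}\min\{\rho_b,1\}\le\frac{4v(Q+I)}\beta+8N\ell.$$

Both $\rho_b$ and the event that block $b$ belongs to the epoch are determined before its coin is tossed. The same sum over test blocks therefore has the same expectation. By Lemma 1, the conditional second moment of $\xi_b$ is at most $\tau^2\rho_b$. Consequently,

$$\mathbb E\sum_{b\ \rm test}\min\{\xi_b^2,\tau^2\}\le512V_*+8N\ell\tau^2.\tag{12}$$

**Step 2: regret within the epoch.** Let

$$\Gamma_b=\sum_mp_{b,m}\Delta_m,\qquad\mathcal G=\mathbb E\sum_{b\ \rm test}\Gamma_b.$$

Now take $\psi(p)=-\sum_m(2\sqrt{Vp_m}+2\tau\log p_m)$, and let $\hat g_b$ be the increment of $G$ in test block $b$.

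If a coordinate moves from $p_m$ to $p_m(1+y)^2$, with $y>-1$, its contribution to $D_\psi$ is

$$\sqrt{Vp_m}\,y^2+2\tau\big(2y+y^2-2\log(1+y)\big)\ge\kappa_my^2,\qquad\kappa_m\triangleq\sqrt{Vp_m}+2\tau.$$

Since $|\bar Z|\le\kappa_m/2$, for the challenger $m$ we get

$$\sup_{p'}\{\langle p'-p,\hat g\rangle-D_\psi(p',p)\}\le\sup_y\{\bar Z(2y+y^2)-\kappa_my^2\}\le\frac{2\bar Z^2}{\kappa_m}.$$

Let $u$ mix the point mass at arm 1 with the uniform distribution, giving the latter weight $1/T$. The epoch's first distribution $p_1$ is uniform, and $H\ge M\ell^2$. Thus

$$\psi(u)-\psi(p_1)\le2\sqrt{MV}+2\tau M\log T\le4\sqrt{MV}.$$

Inequality (4) with $z_b=-\hat g_b$ yields

$$\sum_{b\ \rm test}\langle u-p_b,\hat g_b\rangle\le4\sqrt{MV}+\sum_{b\ \rm test}\frac{2\bar Z_b^2}{\kappa_{b,m_b}}.\tag{13}$$

Consider one test block and drop the index $b$. Condition on the past and on all of the block's randomness except the challenger. Let $Z_m$ and $\bar Z_m$ be the outputs that challenger $m$ would produce, and put $\zeta=\sum_mp_m\bar Z_m^2$. Lemma 1 gives

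$$|Z_1-Z_m-\Delta_m|\le1/T,\qquad|Z_1-Z_m|\le1,\qquad|Z_m-\xi|\le1.\tag{14}$$

The conditional mean of the left summand of (13) satisfies

$$\sum_m(u_m-p_m)\bar Z_m\ge\Gamma-\frac2T-\frac{2\zeta}{\tau^2}.\tag{15}$$

To see this, first note that $\sum_mu_m\bar Z_m\ge\bar Z_1-1/T$. If $|\xi|\le\tau-1$, nothing is clipped, and (15) follows from (14). Otherwise, every $|\bar Z_m|$ is at least $\tau-2$, so $2\zeta/\tau^2\ge1\ge\Gamma$. Clipping is monotone and 1-Lipschitz, so $\bar Z_1-\bar Z_m\ge-1/T$, and (15) again follows.

For the right summand, (14) implies $(\bar Z_m-\bar Z_1)^2\le\Delta_m+1/T$. With $\Gamma'=\Gamma+1/T$, it follows that

$$\bar Z_m^2\le2\bar Z_1^2+2(\Delta_m+1/T),\qquad\bar Z_1^2\le2\zeta+2\Gamma'.$$

Using $\sum_m\sqrt{p_m}\le\sqrt M$, then $\sqrt{M/V}\le1/\tau$ and $\tau\ge32$, we obtain

$$\sum_m\frac{2p_m\bar Z_m^2}{\kappa_m}\le4\sqrt{\frac MV}\,\bar Z_1^2+\frac{2\Gamma'}\tau\le8\sqrt{\frac MV}\,\zeta+\frac{\Gamma'}2.\tag{16}$$

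The rule for ending an epoch ensures that $\mathbb E\sum_b\zeta_b=\mathbb E\sum_b\bar Z_b^2\le V+\tau^2\le2V$. There are at most $T$ blocks, so (13), (15), and (16) give

$$\mathcal G-2-4H\le20\sqrt{MV}+\tfrac12(\mathcal G+1).$$

Therefore,

$$\mathcal G\le40\tau\sqrt{MH}+9H.\tag{17}$$

**Step 3: an epoch with a large scale rarely ends.** By (9),

$$\bar Z^2\le2\min\{\xi^2,\tau^2\}+2(\Delta_m+\Delta_a+1/T).$$

Both $a$ and $m$ have distribution $p$. Markov's inequality, (12), and (17) thus give

$$\mathbb P\Big\{\sum_b\bar Z_b^2>V\Big\}\le\frac{1024V_*+16N\ell\tau^2+4\mathcal G+2}{H\tau^2}\le\frac{1024V_*}{H\tau^2}+0.08+\frac{160}\tau+\frac{38}{\tau^2}.$$

This is at most $1/4$ whenever $\tau\ge\tau_*\triangleq\max\{2000,120\sqrt{V_*/H}\}$.

**Step 4: summing over epochs.** Since $V_*\le T^2$, only $\mathcal O(\ell)$ epochs have $\tau<\tau_*$. Number the later epochs $j=0,1,\dots$. Epoch $j$ has $\tau\le2^{j+1}\tau_*$ and is reached with probability at most $4^{-j}$. By (17), the expected sum of $\mathcal G$ over all epochs is

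$$\mathcal O\big(\tau_*\sqrt{MH}+H\ell\big)=\mathcal O\big(\sqrt{MV_*}+H\ell\big).$$

A block has regret at most $2NL(\Delta_a+\Delta_m)$, whose conditional mean is $4NL\Gamma_b$. It is a test block with conditional probability $1/2$. The leftover rounds cost at most $2NL$. Hence

$$R(T)=\mathcal O\big(NL\sqrt{MV_*}+NLH\ell\big),$$

which is (10).

For random noise, $\mathbb P\{\operatorname{tr}Q>NT^2\}\le1/T$, and this event contributes at most $N$ to the regret. On its complement, apply (10) conditionally on the noise. Concavity and monotonicity give $\mathbb E\sqrt{v(Q+I)}\le\sqrt{v(T\Sigma+I)}$. ∎

### 4.4. Proof of Theorem 2

Let $S_m(t)$ be the set of agents that pull arm $m$ at round $t$. We first choose a vector $x$ such that

$$|x_i|\le1\ \text{ for all }i,\qquad\sum_m\|x_{S_m(t)}\|^2_{\Sigma^{-1}}\le1\ \text{ for all }t.\tag{18}$$

For a general policy, let $D$ attain (2) and take $x=D\mathbf 1/\sqrt{v(\Sigma)}$. Then $0\le x_i\le\sqrt{D_{ii}}\le1$. Since $D\preceq\Sigma$, we have $D^{1/2}\Sigma^{-1}D^{1/2}\preceq I$, and so

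$$\|x_S\|^2_{\Sigma^{-1}}\le\frac1{v(\Sigma)}\sum_{i\in S}D_{ii}.$$

This proves (18), and $\mathbf 1^\top x=\sqrt{v(\Sigma)}$.

For a lockstep policy, take $x=\Sigma\mathbf 1/\sqrt{\mathbf 1^\top\Sigma\mathbf 1}$. Then $\|x\|_{\Sigma^{-1}}=1$, and $|x_i|\le\sqrt{\Sigma_{ii}}$ by Cauchy–Schwarz. So (18) holds with $\mathbf 1^\top x=\sqrt{\mathbf 1^\top\Sigma\mathbf 1}$.

Under $\mathbb P_0$, let all means be $1/2$. Under $\mathbb P_m$, add $\theta x$ to the local means of arm $m$, where $\theta=\frac12\sqrt{M/T}\le\frac12$. The chain rule gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_m)=\frac{\theta^2}2\,\mathbb E_0\sum_t\|x_{S_m(t)}\|^2_{\Sigma^{-1}}.\tag{19}$$

By (18), these divergences sum to at most $M/8$. Let $F_m$ be the fraction of the $NT$ pulls spent on arm $m$. Pinsker's and Jensen's inequalities give

$$\frac1M\sum_m\mathbb E_mF_m\le\frac1M+\frac14\le\frac34.$$

For some $m$, the regret under $\mathbb P_m$ is therefore

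$$T\theta\,\mathbf 1^\top x\,(1-\mathbb E_mF_m)\ge\tfrac18\sqrt{MT}\,\mathbf 1^\top x.\qquad∎$$

### 4.5. Proofs of Theorem 3 and Proposition 1

In this subsection the instance is fixed, and asymptotic constants may depend on it. Write $\gamma=\gamma(\Sigma)$.

**Lower bound.** Let $x$ attain (3), and fix $m\ne1$ and $\eta\in(0,1)$. Add $\theta x$ to the local means of arm $m$, where $\theta\gamma=(1+\eta)\Delta_m$. Arm $m$ becomes the unique best arm, with margin $\eta\Delta_m$.

Let $n_m$ count all pulls of arm $m$. As in (19), the divergence from the original instance to the new one is at most $\theta^2\mathbb En_m/2$. The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^{\rm c})\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ [2]. With $E=\{n_m>NT/2\}$, it shows that the two regrets sum to at least

$$\tfrac14NT\eta\Delta_m\exp(-\theta^2\mathbb En_m/2).$$

Consistency forces $\liminf\mathbb En_m/\log T\ge2/\theta^2$. Letting $\eta\to0$, multiplying by $\Delta_m$, and summing over $m$ proves (11).

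For lockstep policies, only $S=\emptyset$ and $S=[N]$ occur. The same argument then applies to $x=\sqrt N\,\Sigma\mathbf 1/\sqrt{\mathbf 1^\top\Sigma\mathbf 1}$.

**Optimal probes.** We follow Elfving's argument [16]. Let $\mathcal K$ be the convex hull of the sets $\{h_S:\sqrt{|S|}\,\|h\|_\Sigma\le1\}$ over nonempty $S$. It is a symmetric convex body whose polar is the feasible set of (3). By the bipolar theorem, $\mathbf 1/(N\gamma)\in\mathcal K$. Carathéodory's theorem then gives at most $N+1$ probes $(S_k,h_k)$, with $h_k\ne0$, such that

$$\sum_k(h_k)_{S_k}=\mathbf 1,\qquad\sum_k\sqrt{|S_k|}\,\|h_k\|_\Sigma\le N\gamma.\tag{20}$$

**The policy.** Let $q=\lceil\sqrt\ell\rceil$ and $\Lambda=\log(\ell T)$. It suffices to define the policy for large $T$.

1. Pull each arm $q$ times in lockstep, and let $a$ have the largest average reward.
2. Pull $a$ for $\ell^2+1$ rounds in lockstep. Let $\hat\Sigma$ be the sample covariance multiplied by $1+\ell^{-1/4}$. Take probes satisfying (20) for $\hat\Sigma$, and set
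$$\hat\gamma=\gamma(\hat\Sigma),\qquad r_k=\bigg\lceil\frac{q\|h_k\|_{\hat\Sigma}}{N\hat\gamma\sqrt{|S_k|}}\bigg\rceil,\qquad s^2=\Big(1+\frac1q\Big)\frac{\hat\gamma^2}q.$$
3. Test each $m\ne a$ up to $\ell$ times. For each $k$, one test uses $r_k$ rounds with $S_k$ on $m$ and the other agents on $a$, followed by $qr_k$ rounds with all agents on $a$. Let $d_k$ be the first average reward vector minus the second. The test outputs $\frac1N\sum_kh_k^\top d_k$. Reject $m$ as soon as its first $r$ outputs sum to at most $-s\sqrt{2r\Lambda}$.
4. If all $m\ne a$ are rejected, commit to $a$. Otherwise, pull each arm $\ell^2$ more times in lockstep and commit to the arm with the largest average on these pulls.

**Upper bound.** The policy commits within $\mathcal O(\ell^2)$ rounds. Let

$$\mathcal E=\{\Sigma\preceq\hat\Sigma\preceq(1+2\ell^{-1/4})\Sigma\}.$$

Bernstein's inequality, applied to the entries of the whitened sample covariance, gives $\mathbb P(\mathcal E^{\rm c})\le e^{-\Omega(\ell^{3/2})}=o(1/T)$. On $\mathcal E$, (3) gives $\hat\gamma=(1+o(1))\gamma$ uniformly.

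Condition on steps 1 and 2, and suppose that $\mathcal E$ holds. By (20), the test outputs for arm $m$ are independent Gaussians with mean $\mu_m-\mu_a$ and variance

$$\frac{1+1/q}{N^2}\sum_k\frac{\|h_k\|_\Sigma^2}{r_k}\le s^2.$$

Each test pulls arm $m$ a total of $\sum_kr_k|S_k|\le q+N(N+1)$ times.

If $a\ne1$, arm 1 is rejected with probability at most $\ell e^{-\Lambda}=1/T$. The final comparison in step 4 errs with probability $e^{-\Omega(\ell^2)}$. The expected regret after commitment is therefore $\mathcal O(1)$.

Now suppose that $a=1$. Fix $\eta\in(0,1)$ and put $r_*=2s^2\Lambda/((1-\eta)\Delta_m)^2$, which is $\mathcal O(\sqrt\ell)$. For $r_*\le r\le\ell$, arm $m$ survives $r$ tests with probability at most $\exp(-r\eta^2\Delta_m^2/(2s^2))$. In particular, it survives all $\ell$ tests with probability $o(1/T)$. Its expected number of pulls in step 3 is at most

$$\big(q+N(N+1)\big)\Big(r_*+1+\frac{2s^2}{\eta^2\Delta_m^2}\Big)=(1+o(1))\frac{2\gamma^2\log T}{(1-\eta)^2\Delta_m^2}.$$

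All other pulls in steps 2 and 3 are of the best arm.

Finally, step 1 costs $\mathcal O(q)=o(\log T)$. The event that $a\ne1$, or $\mathcal E$ fails, or some challenger survives has probability $e^{-\Omega(q)}$. Before commitment, it contributes $\mathcal O(\ell^2)e^{-\Omega(q)}=o(1)$ to the regret. Summing over the arms and letting $\eta\to0$ matches (11). In particular, the family is consistent, so (11) applies to it and the limit exists. ∎

**Proof of Proposition 1.** If $0\preceq D\preceq\Sigma$ is diagonal, then $D^{1/2}\Sigma^{-1}D^{1/2}\preceq I$. Thus $x=D^{1/2}\mathbf 1$ is feasible in (3), and $\gamma\ge\gamma_0$.

Conversely, let $x$ be feasible. For $y\ge0$, order the coordinates so that $y_1\ge\dots\ge y_N$, and put $y_{N+1}=0$. Decomposing $y$ into its level sets gives

$$\|\operatorname{diag}(x)y\|_{\Sigma^{-1}}\le\sum_j(y_j-y_{j+1})\sqrt j\le\sum_j\frac{y_j}{\sqrt j}\le\sqrt{1+\log N}\,\|y\|_2.$$

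Splitting a general $y$ into its positive and negative parts loses a factor of at most $\sqrt2$. Hence $\operatorname{diag}(x)^2\preceq2(1+\log N)\Sigma$, which gives the upper bound in terms of $\gamma_0$.

The constraints with $|S|=1$ give $x_i^2\le1/(\Sigma^{-1})_{ii}$. This is the conditional variance of $\varepsilon_i$ given the other coordinates. It is at most $\Sigma_{ii}$, with equality for all $i$ exactly when $\Sigma$ is diagonal. In that case, $D=\Sigma$ shows that $\gamma=\frac1N\sum_i\sqrt{\Sigma_{ii}}$. ∎

## 5. EXAMPLES

We evaluate the bounds for three Gaussian models, taking $T$ large. We use the fact that every feasible $D$ in (2) has $D_{ii}\le1/(\Sigma^{-1})_{ii}$.

**Model 1: one common shock.** Let $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with $0<\rho<1$. The choices $D=(1-\rho)I$ and $Y=(NI-\mathbf 1\mathbf 1^\top)/(N-1)$ in (2) give $v(\Sigma)=(1-\rho)N$. Proposition 1 gives

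$$1-\rho\le\gamma^2\le(1-\rho)\frac N{N-1}.$$

In contrast, $\mathbf 1^\top\Sigma\mathbf 1=(1-\rho)N+\rho N^2$. For fixed $\rho$, lockstep exploration loses a factor of order $\sqrt N$ in minimax regret and of order $N$ in logarithmic regret.

**Model 2: agents along a line.** Let $\Sigma_{ij}=e^{-|i-j|/N}$. Conditioning on one neighbor leaves variance at most $2/N$, so $v(\Sigma)\le2$ and $\gamma^2\le2/N$. The leading term of the total regret of all $N$ agents is $\mathcal O(\sqrt{MT})$, which does not grow with $N$. Independent noise with the same variances gives order $\sqrt{MNT}$. Lockstep exploration in this model gives order $N\sqrt{MT}$.

**Model 3: one quiet direction.** Let $N$ be even, let half the entries of $x$ equal 1 and half equal 2, and set

$$\Sigma=I-\Big(1-\frac1N\Big)\frac{xx^\top}{\|x\|_2^2}.$$

Taking $Y=xx^\top$ gives $v(\Sigma)\le5/2$. Yet every split $z\in\{-1,1\}^N$ has $z^\top\Sigma z\ge N/10$, and the agents' conditional variances sum to at least $N/3$. Thus neither an equally weighted comparison of two groups nor a separate regression for each agent accounts for the optimal rate.

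## 6. CONCLUSIONS

We have determined the value of diversity in FMAB exploration under correlated additive Gaussian noise. For large horizons, the minimax regret is governed by the largest independent component of the noise. FedNCE attains this rate without knowing the covariance, and its upper bound holds for individual noise sequences. A separate policy, based on a convex program with exponentially many constraints, attains the exact coefficient of $\log T$.

We have not optimized the lower-order term in (10) or the communication, which occurs once per block of $\Theta(\log^2(NT))$ rounds. Noise that depends on the arms pulled is outside our model and remains open.
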